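# A Cubic Sample Barrier for the Lower Two-scale Effective Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The two-scale effective dimension (2sED) of Datres, Leonardi, Figalli and Sutter measures the capacity of a statistical model through its Fisher information. For Markovian models they approximate it by a layerwise quantity, the lower 2sED, designed to be cheaper to evaluate. Both quantities depend on the unknown data distribution. We determine, up to constant factors, the minimax error of estimating each of them from $N$ samples, for models with $d$ parameters and bounded Fisher information per input. At a fixed scale, order $d$ samples are necessary and sufficient to locate the 2sED within a small fraction of $d$. For the lower 2sED the order is $d^3/\log d$. The cubic lower bound applies to every estimator, even with unlimited computation, and it holds already for a ReLU perceptron with one hidden unit.

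## 1 Introduction

A complexity measure can guide the choice of a neural network only if its value can be found before training. Datres, Leonardi, Figalli and Sutter [1] pursue this goal with two quantities. The 2sED is built from the parameter average of a determinant of the Fisher information matrix (FIM), and it enters their generalization bound. The lower 2sED comes from applying Jensen's inequality one layer at a time, and it is their proposed tool for model selection.

The FIM is an expectation over the data distribution, so both quantities must be estimated from a sample. The experiments of [1] use between $100$ and $1000$ data points for networks with roughly $10^3$ to $10^4$ parameters, and a cheaper evaluation of the lower 2sED is proposed there as future work. Two questions determine how far such improvements can go:

- (Q1) How accurately can the 2sED be determined from $N$ samples, by any method?
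- (Q2) Does passing to the lower 2sED make this task easier?

**Our contributions.** We answer both questions with matching upper and lower bounds, uniformly in the scale $\varepsilon$. Theorem 5.1 gives the minimax error for the 2sED. For small $s=\varepsilon^{-1}\sqrt{d/N}$ it is of order $ds/(|\log\varepsilon|\sqrt{\log(1/s)})$, a rate that the empirical FIM does not attain. Theorem 6.1 answers (Q2) in the negative: the minimax error for the lower 2sED is of order
$$d\,\min\Big\{1,\ \frac1\varepsilon\sqrt{\frac{d^3}{N\log d}}\Big\}.$$
Until $N$ reaches the order $d^3/(\varepsilon^2\log d)$, no estimator improves on a blind guess by more than a constant factor. Theorem 7.1 exhibits the same threshold in one of the stochastic perceptron architectures defined in [1].

## 2 Related works

Effective dimensions based on the FIM were introduced in [2, 3]. The closest earlier result on their evaluation is the continuity estimate of Abbas et al. [4]. It is deterministic, and its constant is infinite for rank-deficient Fisher matrices. We know of no earlier minimax bound for the 2sED, the lower 2sED, or their predecessors.

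There is a large literature on functionals of a single distribution or matrix. For discrete distributions, polynomial approximation and moment matching give sharp rates, with a logarithmic gain over the plug-in estimator [5, 6, 7]; the method goes back to [8]. In particular, Jiao et al. [6] show that $\sum_{i\le d}\sqrt{p_i}$ has minimax error of order $d/\sqrt{N\log N}$ when $N\gtrsim d^2/\log d$ and $\log N\lesssim\log d$. Covariance spectra are estimated in [9] for linear images of independent variables and in [10] for Gaussian data. See [11] for recent work on quantum states. These results do not determine our rates, because the quantities of [1] aggregate a whole family of matrices with exponential weights. This aggregation reduces the logarithmic gain for the 2sED and causes the cubic law for the lower 2sED.

We use several existing ideas. The lower bounds combine moment matching in the style of [6, 7] with the mixture method for detecting a hidden signal [12]. The upper bounds use extrapolation in the spirit of Good and Toulmin [13], applied to matrix products of the kind that occur in the randomized Kaczmarz method [14]. For rank-one factors, expanding the trace of such a product gives the increasing-cycle statistics of Kong and Valiant [9]. We need exponential moment bounds for these traces, and we prove them directly.

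## 3 Preliminaries

A Markovian model has parameter space $\Theta=\Theta_1\times\dots\times\Theta_L$, with $\Theta_j\subset\mathbb R^{d_j}$ and $d=\sum_jd_j$, and joint law
$$p_\vartheta(x_0,\dots,x_L)=p(x_0)\prod_{j=1}^Lp_{\vartheta_j}(x_j|x_{j-1}).$$
The input distribution $p$ is unknown. The case $L=1$ covers arbitrary conditional models. We write $\mathbb E_\vartheta$ for the average with respect to a fixed product probability measure on $\Theta$.

The FIM $F(\vartheta)$ is block diagonal, with blocks
$$F_j(\vartheta)=\int G_j(\vartheta,x)\,p(dx),\qquad G_j(\vartheta,x)=\mathbb E\big[(\nabla_{\vartheta_j}\log p_{\vartheta_j}(X_j|X_{j-1}))^{\otimes2}\,\big|\,X_0=x\big].$$
The matrices $G_j$ are determined by the model alone. Put
$$z(p)=\frac1d\,\mathbb E_\vartheta\operatorname{Tr}F(\vartheta),\qquad \hat F_j=\frac{F_j}{z(p)},\qquad \ell_j(\vartheta)=\log\det\big(I+\varepsilon^{-1}\hat F_j(\vartheta)^{1/2}\big).$$
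Let $\Phi_j$ be the probability measure on $\Theta$ with density proportional to $e^{\ell_1+\dots+\ell_{j-1}}$, and set
$$D=\log\mathbb E_\vartheta e^{\ell_1+\dots+\ell_L},\qquad \underline D=\log\mathbb E_\vartheta e^{\ell_1}+\sum_{j=2}^L\int\ell_j\,d\Phi_j. \tag{1}$$
The 2sED and the lower 2sED with meso-scale exponent $\zeta=0$ are
$$d_0(\varepsilon)=D/|\log\varepsilon|,\qquad \underline d_0(\varepsilon)=\underline D/|\log\varepsilon|.$$
In [1, Section 6], the normalization of $\Phi_j$ is expressed by an averaged integral. Since $d_\zeta(\varepsilon)=\zeta d+(1-\zeta)d_0(\varepsilon^{1-\zeta})$, and the lower 2sED reduces to $\zeta=0$ by an affine change as well, it suffices to treat $\zeta=0$.

## 4 The estimation problem

Fix $T\ge60$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants depending only on $T$. We work under three hypotheses:

- (i) $0<z(p)<\infty$ and $\operatorname{Tr}G_j(\vartheta,x)\le T\,z(p)\,d_j$ for all $j,\vartheta,x$;
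- (ii) $0<\varepsilon\le1/2$, and $d$ exceeds a constant depending only on $T$;
- (iii) $d\le N\le d^5/\varepsilon^2$.

Hypothesis (i) says that no input carries more than $T$ times the average information per parameter. By concavity it gives
$$0\le\ell_j\le b_j:=d_j\log(1+\sqrt T/\varepsilon), \tag{2}$$
so both dimensions lie in an interval of length $O(d)$. Nothing is assumed about the rank or smoothness of the FIM, or about the depth. The range (iii) contains both thresholds found below.

**Definition 4.1.** The minimax error for the 2sED is
$$\mathcal R=\sup_{\mathcal M}\ \inf_{\tilde d}\ \sup_p\ \mathbb E\,|\tilde d-d_0(\varepsilon)|.$$
Here $\mathcal M$ ranges over Markovian models with $d$ parameters, $p$ over input distributions satisfying (i), and $\tilde d$ over possibly randomized functions of $N$ independent samples from $p$. The error $\underline{\mathcal R}$ is defined in the same way with $\underline d_0(\varepsilon)$.

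**Remark 4.2.** The estimator knows the model. It may integrate exactly over $\Theta$ and over the hidden layers. Supplying labels would not affect the lower bounds, since the labels can be taken constant. Both errors are nonincreasing in $N$.

## 5 Estimation bounds for the 2sED

Set
$$s=\frac1\varepsilon\sqrt{\frac dN},\qquad \psi(s)=\begin{cases}s/\sqrt{\log(e/s)}&s\le1,\\ \log(es)&s\ge1.\end{cases}$$
Hypothesis (iii) means that $d^{-2}\le s\le1/\varepsilon$.

**Theorem 5.1.** *Under (i)–(iii),*
$$\mathcal R\asymp\frac{d}{|\log\varepsilon|}\,\psi(s).$$

Appendix A proves the upper bound and Appendix B the lower bound.

**Remark 5.2.** For $N\le d$ the error has the trivial order $d$. For small $s$, inserting the empirical distribution into (1) can give an error of order $ds/|\log\varepsilon|$ (Remark B.4). The discrete theory suggests dividing this by $\sqrt{\log d}$, but the correct factor is $\sqrt{\log(1/s)}$, which stays bounded at fixed accuracy. The reason is that $D$ can be dominated by one of exponentially many regions of $\Theta$, and the estimator does not know which.

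**Remark 5.3.** At the scale $\varepsilon=N^{-1/2}$ advocated in [2], the error is of order $d\log d/\log N$. It is therefore comparable to $d$ whenever the sample size is polynomial in $d$.

## 6 The lower 2sED of a Markovian model

A uniform error of size $\delta$ in $\ell_1+\dots+\ell_L$ changes $D$ by at most $\delta$. The functional $\underline D$ is much less stable. An error of order one in the early layers changes the measure $\Phi_j$ substantially, and this measure integrates a function of size $d_j|\log\varepsilon|$. To find the lower 2sED within a fraction of $d$, one may thus need the earlier log-determinants within an additive constant. The next theorem shows that this requirement is unavoidable and gives its exact cost.

**Theorem 6.1.** *Under (i)–(iii),*
$$\underline{\mathcal R}\asymp d\,\min\Big\{1,\ \frac1\varepsilon\sqrt{\frac{d^3}{N\log d}}\Big\}.$$
*The upper bound holds at every depth, and the lower bound is attained with three layers.*

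The two bounds are proved in Appendices A and B.

**Remark 6.2.** Fix $\varepsilon$ and let $N=d^2$. Then the 2sED can be estimated with error $o(\sqrt d)$, while the minimax error for its layerwise approximation is still of order $d$.

## 7 A ReLU example

Let $m=\lfloor d/4\rfloor$, $d_1=m+1$ and $d_2=d-d_1$. In the notation of [1, Section 7], consider the stochastic network MLP $d_1$-$1$-$d_2$:
$$X_1=\langle w,X_0\rangle_++\sigma\xi_1,\qquad X_2=vX_1+\sigma\xi_2.$$
The noises are standard Gaussian and $0<\sigma\le1$. The weights are uniform with the usual fan-in scaling, $w\in[-d_1^{-1/2},d_1^{-1/2}]^{d_1}$ and $v\in[-1,1]^{d_2}$. With $e_0,\dots,e_m$ the standard basis, the input space is
$$\mathcal X=\{\sqrt{d_1}\,e_0\}\cup\{\sqrt{d_1}\,(2e_0+e_i):1\le i\le m\}.$$

**Theorem 7.1.** *Every distribution on $\mathcal X$ satisfies (i). Under (ii) and (iii), every estimator satisfies*
$$\sup_p\mathbb E\,|\tilde d-\underline d_0(\varepsilon)|\gtrsim\frac d{|\log\varepsilon|}\min\Big\{1,\ \frac1\varepsilon\sqrt{\frac{d^3}{N\log d}}\Big\},$$
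*uniformly in $\sigma$.*

The proof is in Appendix C. At a fixed scale, Theorem 5.1 shows that $O(d)$ samples locate the 2sED of this network within any fixed fraction of $d$. For a sufficiently small fraction, its lower 2sED needs order $d^3/\log d$ samples.

## 8 Conclusions

The layerwise form of the lower 2sED comes at a statistical price: at a fixed scale and accuracy, it multiplies the worst-case sample requirement by order $d^2/\log d$. Faster eigenvalue solvers, spectral approximations and better integration over the parameters cannot remove this factor, because the lower bounds allow all of them.

**Limitations and future perspectives.** Our results concern the worst case over input distributions. They do not show that the values reported in [1] for particular data sets are inaccurate. Our examples need not satisfy the density and smoothness assumptions that [1] imposes for its generalization bound, which play no role in the definition of either dimension. Our estimators use exact integration over $\Theta$, and we make no claim about their running time. It would be useful to find conditions, checkable from data, under which the measures $\Phi_j$ are stable.

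## Appendix A. Proof of the upper bounds

We construct estimates of the $\ell_j(\vartheta)$ whose errors have small exponential moments. Such estimates can be inserted into (1) without any uniform control over $\Theta$.

**Lemma A.1.** *Let $A_1,\dots,A_N$ be i.i.d. positive semidefinite $n\times n$ matrices with $\operatorname{Tr}A_i\le a\le1$ and mean $\bar A$. Let $U=\operatorname{Tr}[(I-A_1)\cdots(I-A_N)]$. Then $\mathbb EU=\operatorname{Tr}(I-\bar A)^N$, $\operatorname{Var}U\le an$, and*
$$\mathbb Ee^{\lambda(U-\mathbb EU)}\le e^{4\lambda^2an}\qquad\text{whenever }|\lambda|a\le1/4.$$

*Proof.* Put $\Pi_i=(I-A_1)\cdots(I-A_i)$, which has operator norm at most one. The sequence $M_i=\operatorname{Tr}[\Pi_i(I-\bar A)^{N-i}]$ is a martingale with $M_N=U$. Its increments are
$$M_i-M_{i-1}=\mathbb E_{i-1}\xi_i-\xi_i,\qquad \xi_i=\operatorname{Tr}[\Pi_{i-1}A_i(I-\bar A)^{N-i}].$$
Let $h_i=\|\Pi_{i-1}A_i^{1/2}\|_F^2\le a$. Cauchy–Schwarz gives $\xi_i^2\le ah_i$. Since $(I-A_i)^2\preceq I-A_i$, we have $\|\Pi_i\|_F^2\le\|\Pi_{i-1}\|_F^2-h_i$, and hence $\sum_ih_i\le n$. Thus $\operatorname{Var}U\le\sum_i\mathbb E\xi_i^2\le an$.

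Now set $c=4\lambda^2a$ and $y=-\lambda\xi_i-ch_i$. Then $ca\le1/4$, $|y|\le1/2$, and
$$y^2\le2\lambda^2ah_i+2c^2ah_i\le ch_i.$$
Therefore $e^y\le1+y+y^2\le1-\lambda\xi_i$. Taking the conditional expectation gives
$$\mathbb E_{i-1}e^{\lambda(M_i-M_{i-1})-ch_i}\le1.$$
Iterating and using $\sum_ih_i\le n$ completes the proof. ∎

For $\tau>0$ let $\phi(x)=\log(1+\sqrt x/\tau)$ and $\kappa=1/(\tau\sqrt N)$. For a signed measure $\mu$ on $(0,N]$, finite away from $0$, define
$$\alpha=\sup_{x\ge0}\Big|\phi(x)-\int(1-e^{-tx})\,d\mu(t)\Big|,\qquad V=\int\sqrt{t/N}\,d|\mu|(t).$$

**Lemma A.2.** *(a) There is $\mu$ with $\alpha\le1+\log_+(4\kappa)$ and $V\le1/4$.*

*(b) For each integer $k\ge1$ there is $\mu$ with $\alpha\lesssim\kappa/\sqrt k$ and $V\lesssim\kappa\,(e^{2k}+\log_+(1/\kappa))$.*

*Proof.* Differentiation in $y$ verifies the identities
$$\log(1+y)=\frac1\pi\int_0^\infty\frac{\log(1+y^2/u^2)}{1+u^2}\,du,\qquad \log(1+y/c)=\int_0^\infty(1-e^{-ty})e^{-ct}\,\frac{dt}t.$$
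Together they give $\phi(x)=\int_0^\infty(1-e^{-tx})\,\omega(t)\,dt$, where
$$\omega(t)=\frac1{\pi t}\int_0^\infty\frac{e^{-t\tau^2u^2}}{1+u^2}\,du\le\frac1{2t}\min\Big\{1,\frac1{\tau\sqrt t}\Big\}. \tag{3}$$
For (a), take $\omega(t)\,dt$ restricted to $(0,N/16]$ and integrate (3).

For (b), put $t_0=N/k$, $\Lambda=\kappa\sqrt k$, and
$$R(y)=\int_{t_0}^\infty(1-y^{t/t_0})\,\omega(t)\,dt,\qquad0\le y\le1.$$
Then $R(1)=0$. By (3), $0\le R\le\Lambda$ and
$$|R'(y)|\le\frac\Lambda2\int_1^\infty v^{-1/2}y^{v-1}dv\le\frac\Lambda2\int_0^\infty v^{-1/2}e^{-v(1-y)}dv\le\frac\Lambda{\sqrt{1-y}}.$$
So $u\mapsto R((1+\cos u)/2)$ is even, $2\pi$-periodic and $\Lambda$-Lipschitz. By Jackson's theorem [15], such a function is uniformly within $O(\Lambda/k)$ of a cosine polynomial of degree $k$. After subtracting a constant, we obtain
$$P(y)=\sum_{j=1}^kc_j(1-y^j)\quad\text{with}\quad|P-R|\lesssim\Lambda/k\ \text{ on }[0,1].$$

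By Bernstein's growth inequality [15], a polynomial of degree $k$ bounded by $M$ on $[0,1]$ is bounded by $(3+\sqrt8)^kM$ on the complex unit disc. Cauchy's estimate then gives $\sum_j|c_j|\lesssim k6^k\Lambda\lesssim\kappa e^{2k}$. Take
$$\mu=\omega(t)\mathbf 1_{(0,t_0]}\,dt+\sum_{j=1}^kc_j\delta_{jt_0}.$$
Substituting $y=e^{-t_0x}$ shows $\alpha\lesssim\Lambda/k$. By (3), $\int_0^N\sqrt{t/N}\,\omega(t)\,dt\le\kappa(1+\log_+(1/\kappa))$, which gives the bound on $V$. ∎

**Lemma A.3.** *Let $A_1,\dots,A_N$ be i.i.d. positive semidefinite $n\times n$ matrices of trace at most one and mean $\bar A$. Suppose $V\le1/4$, and put*
$$U(t)=\operatorname{Tr}\prod_{i=1}^N\Big(I-\frac tNA_i\Big),\qquad\tilde\ell=\int(n-U(t))\,d\mu(t),\qquad Y=\tilde\ell-\operatorname{Tr}\phi(\bar A).$$
*Then $\mathbb E|Y|\le n\alpha+2V\sqrt n$ and $\log\mathbb Ee^Y\le n\alpha+V+4nV^2$.*

*Proof.* Telescoping gives $|n-U(t)|\le t$, so the integral converges. For $0\le y\le N$ we have
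$$0\le e^{-y}-(1-y/N)^N\le y^2e^{-y}/N\le y/N.$$
Summing over the eigenvalues of $t\bar A$ gives $|\mathbb EU(t)-\operatorname{Tr}e^{-t\bar A}|\le t/N\le\sqrt{t/N}$. Hence $|\mathbb EY|\le n\alpha+V$.

Next, $Y-\mathbb EY$ is the average of $\lambda_t(U(t)-\mathbb EU(t))$ under the probability measure $\sqrt{t/N}\,d|\mu|/V$, where $\lambda_t=\pm V\sqrt{N/t}$. Lemma A.1 applies with $a=t/N$, since $|\lambda_t|t/N\le V\le1/4$. By convexity, $\mathbb E|Y-\mathbb EY|\le V\sqrt n$ and $\mathbb Ee^{Y-\mathbb EY}\le e^{4nV^2}$. ∎

**Proof of the upper bounds in Theorems 5.1 and 6.1.**

*Normalization.* Multiplying all $G_j$ by a common constant leaves (1) unchanged. We may therefore assume $\sup_{j,\vartheta,x}\operatorname{Tr}G_j(\vartheta,x)/d_j=1$, so that $z=z(p)\in[1/T,1]$.

The number $z$ is the mean of a known $[0,1]$-valued function of the input. Let $\tilde z$ be its empirical mean on half of the sample, clipped to $[1/T,1]$. Then $\Delta=|\log(\tilde z/z)|$ satisfies $\mathbb E\Delta\lesssim N^{-1/2}$. Replacing $z$ by $\tilde z$ changes each $\ell_j$ by at most $d_j\Delta/2$ and each $\Phi_j$ by at most $d\Delta$ in total variation, and it preserves (2).

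The expected changes in $D$ and $\underline D$ are thus $O(d/\sqrt N)$ and $O(d^2|\log\varepsilon|/\sqrt N)$. Since $d/\sqrt N\le\sqrt d\min\{1,s\}$, they are within the bounds proved below. We condition on this half and treat $z\in[1/T,1]$ as a known number. Halving $N$ affects only constants.

*Layerwise estimates.* Apply Lemma A.3 to $A_i=G_j(\vartheta,x_i)/d$ with $\tau=\varepsilon\sqrt{z/d}$. Then $\operatorname{Tr}\phi(\bar A)=\ell_j(\vartheta)$ and $s\le\kappa\lesssim s$. Call the resulting estimate $\tilde\ell_j(\vartheta)$. The construction is additive over diagonal blocks, so the lemma also applies to any direct sum of layers. For every $j$ and $\vartheta$, the error $Y_j=\sum_{i\le j}(\tilde\ell_i-\ell_i)$ therefore satisfies
$$\mathbb E|Y_j|\le\delta,\qquad\mathbb Ee^{Y_j}\le e^\delta,\qquad\delta:=d\alpha+2V\sqrt d+4dV^2. \tag{4}$$

If $\kappa$ is below a small absolute constant, use Lemma A.2(b) with $k=\lfloor\frac1{10}\log(1/\kappa)\rfloor$. Then $\alpha\lesssim\psi(s)$ and $V\lesssim\kappa^{4/5}$, so $V\le1/4$ and $V^2\lesssim\psi(s)$. Since $\kappa\ge d^{-2}$, also $V\sqrt d\lesssim\kappa d^{9/10}\lesssim d\psi(s)$. For larger $\kappa$, use Lemma A.2(a). In both cases
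$$\delta\lesssim d\,\psi(s).$$

*The 2sED.* Let $\tilde D=\log\mathbb E_\vartheta e^{\tilde\ell_1+\dots+\tilde\ell_L}$. Its error is $W=\log\int e^{Y_L}d\Phi_{L+1}$. Jensen's inequality and (4) give $\mathbb EW\le\delta$. Jensen's inequality also gives $W\ge\int Y_L\,d\Phi_{L+1}$, so $\mathbb EW_-\le\delta$. Hence $\mathbb E|W|\le3\delta$, as required.

*The lower 2sED.* By (2), the estimate $0$ for $\underline d_0$ has error $O(d)$. We may thus assume $ds\le\sqrt{\log d}$. Then $\log(1/s)\asymp\log d$ and $\delta\lesssim ds/\sqrt{\log d}\le1$.

Define $\tilde\Phi_j$ using the $\tilde\ell_i$ in place of the $\ell_i$. The total variation distance between $\tilde\Phi_j$ and $\Phi_j$ is at most $\int|e^{Y_{j-1}}-1|\,d\Phi_j$. Since $|e^y-1|\le e^y-1+2y_-$, its expectation is $O(\delta)$ by (4).

Estimate the first term of $\underline D$ as above. Estimate $\int\ell_j\,d\Phi_j$ by integrating $\tilde\ell_j$, clipped to $[0,b_j]$, against $\tilde\Phi_j$. Since $\mathbb E|\tilde\ell_j-\ell_j|\le\delta$, the total expected error is at most a constant times
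$$\sum_j(1+b_j)\,\delta\lesssim d\,|\log\varepsilon|\,\frac{ds}{\sqrt{\log d}}.$$
Dividing by $|\log\varepsilon|$ finishes the proof. ∎

## Appendix B. Proof of the lower bounds

For a probability measure $\pi$ on $[0,\infty)$, let $Q_\pi$ be the law of a Poisson variable whose mean is drawn from $\pi$.

**Lemma B.1.** *There is an absolute constant $c_1>0$ with the following property. For every integer $k\ge2$ there are finitely supported probability measures $\pi_0,\pi_1$ with*
$$\mathbb E_{\pi_i}\lambda\le\frac1k\quad(i=0,1),\qquad\mathbb E_{\pi_1}\sqrt\lambda-\mathbb E_{\pi_0}\sqrt\lambda\ge\frac{c_1}{\sqrt k},\qquad\chi^2(Q_{\pi_1}\|Q_{\pi_0})\le e^{-k}.$$

*Proof.* Let $B=k/20$, $a=B/k^2$, and
$$y_j=a+(B-a)\sin^2\frac{j\pi}{2k},\qquad0\le j\le k.$$
The Lagrange weights $l_j$ for extrapolating from these nodes to $0$ have signs $(-1)^j$. With $T_k$ the Chebyshev polynomial, $T_k\big(\frac{B+a-2y}{B-a}\big)$ equals $(-1)^j$ at $y_j$. Therefore
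$$\sum_j|l_j|=T_k\Big(\frac{k^2+1}{k^2-1}\Big)\le\Big(\frac{k+1}{k-1}\Big)^k\le9.$$

Add the node $y_{-1}=a/2$. The new weights satisfy $|l_j'|=|l_j|\frac{a/2}{y_j-a/2}\le|l_j|a/y_j$ for $j\ge0$. They sum to one, so $|l_{-1}'|\le10$. The signed measure
$$\varrho=\sum_{j=-1}^kl_j'\delta_{y_j}-\delta_0$$
annihilates polynomials of degree at most $k+1$. Its positive and negative parts have a common mass in $[1,10]$, and $\int\lambda\,d|\varrho|\le14a\le1/k$.

For $u>0$, let $P$ interpolate $\lambda/(\lambda+u)$ at the $k+2$ nodes. The polynomial $(\lambda+u)P(\lambda)-\lambda$ vanishes at the nodes and equals $u$ at $-u$, which determines it. Evaluating at $0$ gives
$$\int\frac\lambda{\lambda+u}\,d\varrho=P(0)=\prod_j\frac{y_j}{y_j+u}\ge e^{-uS},\qquad S=\sum_j\frac1{y_j}.$$
Here $S\lesssim1/a$, because $y_j\ge a(1+j^2/2)$ for $j\ge0$. The identity $\sqrt\lambda=\frac1\pi\int_0^\infty\frac\lambda{\lambda+u}u^{-1/2}du$ now yields
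$$\int\sqrt\lambda\,d\varrho\ge(\pi S)^{-1/2}\gtrsim k^{-1/2}.$$

Let $\pi_+$ and $\pi_-$ be the normalized parts of $\varrho$. They are supported in $[0,B]$ and share their first $k$ moments. Expanding the Poisson probabilities in powers of $\lambda$ gives
$$\|Q_{\pi_+}-Q_{\pi_-}\|_1\le\sum_{n>k}\frac{(2B)^n}{n!}\le\sum_{n>k}(e/10)^n\le e^{-k}.$$
Take $\pi_1=\pi_+$ and $\pi_0=(\pi_++\pi_-)/2$. The first two claims follow from the bounds on $\varrho$. For the third,
$$\chi^2(Q_{\pi_1}\|Q_{\pi_0})=\sum\frac{(Q_{\pi_+}-Q_{\pi_-})^2}{2(Q_{\pi_+}+Q_{\pi_-})}\le e^{-k}.\qquad∎$$

From now on $m=\lfloor d/4\rfloor$ and $N\ge d$. For $\lambda\in[0,\infty)^m$, define a distribution on $\{0,\dots,m\}$ by
$$\Sigma=\sum_i\lambda_i,\qquad p_\lambda(0)=\gamma:=\frac{2N}{2N+\Sigma},\qquad p_\lambda(i)=\frac{\gamma\lambda_i}{2N}\quad(i\ge1).$$
Given $0\le K\le m$ and two measures $\pi_0,\pi_1$, consider two priors on the product distribution $p=\bigotimes_{j\in\{0,1\}^K}p_{\lambda^{(j)}}$.

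- Under the *null*, all $\lambda^{(j)}$ are independent with law $\pi_0^{\otimes m}$.
- Under the *alternative*, one uniformly chosen $\lambda^{(j)}$ has law $\pi_1^{\otimes m}$ instead.

**Lemma B.2.** *Suppose $(1+\chi^2(Q_{\pi_1}\|Q_{\pi_0}))^m-1\le2^K/100$. Let $J(p)$ be a functional with $J\le A$ with null probability at least $0.9$, and $J\ge A+\Gamma$ with alternative probability at least $0.9$. Then, for large $d$, every estimator of $J$ from $N$ samples has worst-case expected error at least $\Gamma/6$.*

*Proof.* Suppose first that, for each $j$, we observe independent Poisson counts of the symbols $0,1,\dots,m$, with means $2N,\lambda_1^{(j)},\dots,\lambda_m^{(j)}$. The likelihood ratio of the alternative to the null is an average of $2^K$ independent likelihood ratios. By hypothesis its null variance is at most $1/100$, so the total variation distance is at most $1/20$.

For each $j$, list the observed symbols in random order. Except with probability at most $2^Ke^{-N/4}\le(2/e)^{N/4}$, all lists have length at least $N$. On that event, given $p$, their first $N$ entries form an i.i.d. sample from $p$. The two laws of the actual sample are therefore within $1/10$ in total variation for large $d$.

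Any test between the priors thus has error probabilities summing to at least $0.9$. Apply this to the test that compares the estimate with $A+\Gamma/2$. The two probabilities of an estimation error of at least $\Gamma/2$ must sum to at least $0.7$, and the claim follows. ∎

We record a concentration fact for the measures of Lemma B.1. Given $\beta>0$, put
$$\eta=\beta/\sqrt k,\qquad H=\beta\sum_l\sqrt{\lambda_l},\qquad h_i=\mathbb E_{\pi_i^{\otimes m}}H.$$
Then $h_1-h_0\ge c_1m\eta$, $h_i\le m\eta$ and $\operatorname{Var}H\le m\eta^2$. By the inequalities of Markov and Chebyshev, with $\pi_i^{\otimes m}$-probability at least $0.9$,
$$\beta^2\Sigma\le20m\eta^2,\qquad|H-h_i|\le5\sqrt m\,\eta,\qquad H\le5m\eta. \tag{5}$$
The third inequality follows from the first by Cauchy–Schwarz.

**Lemma B.3.** *Let $\nu_0$ be a probability measure, $r$ a $[0,1]$-valued function, and $\ell$ a bounded function with $(\ell(u)-\ell(u'))(r(u)-r(u'))\ge0$ for all $u,u'$. Let $\nu_h\propto e^{hr}\nu_0$ and $\Psi(h)=\int\ell\,d\nu_h$. For $h\in[0,1]$:*

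*(a) $\Psi'(h)\ge e^{-2}\operatorname{Cov}_{\nu_0}(\ell,r)$.*

*(b) If $\nu\propto e^{hr+E}\nu_0$ with $|E|\le\delta\le1$, then $|\int\ell\,d\nu-\Psi(h)|\lesssim\delta\int|\ell-c|\,d\nu_0$ for every constant $c$.*

*Proof.* We have $e^{-1}\le d\nu_h/d\nu_0\le e$ and
$$\Psi'(h)=\frac12\iint(\ell(u)-\ell(u'))(r(u)-r(u'))\,d\nu_h\,d\nu_h.$$
The integrand is nonnegative, which gives (a). Part (b) follows from $|d\nu/d\nu_h-1|\le e^{2\delta}-1$. ∎

**The three-layer model $\mathcal M_K$.** Let $d_2=m+1$, $d_3=m$ and $d_1=d-2m-1\ge K$. The parameters $(u,v,w)$ of the three layers are uniform on $[0,1]^d$, with $v=(v_0,\dots,v_m)$. The input is an array $x=(x^{(j)})_{j\in\{0,1\}^K}$ of symbols in $\{0,\dots,m\}$.

All noise coordinates are independent with density $g^2$, where $g$ is a fixed smooth function supported in $[-1/8,1/8]$. The location Fisher information $\iota$ of this density is finite and positive. We say that a vector $y$ *selects* $j\in\{0,1\}^K$ if $|y_l-j_l|<1/4$ for all $l\le K$. The layers act as follows.

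1. The first outputs $(x,y)$ with $y=u+\xi$.
2. The second sets $i=x^{(j)}$ if $y$ selects $j$, and $i=0$ if $y$ selects nothing. It outputs $(y,\sqrt{d_2}\,v_i+\xi')$.
3. The third outputs $w+\xi''$ if $y$ selects some $j$, and $\xi''$ otherwise.

Given $u$, only the vertex $j(u)$ nearest to $(u_1,\dots,u_K)$ can be selected. Let $q=q(u)$ be the probability that it is. Then $q=1$ on a set of volume $8^{-K}$ at each vertex, and $q\equiv1$ when $K=0$. Copied coordinates contribute nothing to the scores, so
$$F_1=\iota I,\qquad F_2=\iota d_2\operatorname{diag}(\text{law of }i),\qquad F_3=\iota qI.$$
The normalizer $z\in[3\iota/4,\iota]$ does not depend on $p$, and the trace of each $G_j$ is at most $\iota d_j$. Thus (i) holds for every $p$.

Put $\varepsilon'=\varepsilon\sqrt{z/\iota}$ and $\beta=\sqrt{d_2/(2N)}/\varepsilon'\asymp s$. Suppose $x^{(j)}$ has law $p_{\lambda^{(j)}}$. Then $\ell_1$ is constant, $\ell_3=m\log(1+\sqrt q/\varepsilon')$, and $\ell_2$ is a constant plus $f_{\lambda^{(j(u))}}(q)$, where
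$$f_\lambda(q)=\sum_{i=1}^m\log\big(1+\beta\sqrt{q\gamma\lambda_i}\big)+\log\frac{1+\beta\sqrt{2N(1-q+q\gamma)}}{1+\beta\sqrt{2N}}.$$
The last term lies in $[\frac12\log\gamma,0]$. On the event (5),
$$1-\sqrt\gamma\le\tfrac12\log(1/\gamma)\le\Sigma/(4N)\le10\eta^2.$$
Using $y-y^2/2\le\log(1+y)\le y$, we obtain on that event, for $\eta\le1$,
$$f_\lambda(q)=\sqrt q\,H+O(m\eta^2)\quad\text{uniformly in }q. \tag{6}$$

**Proof of the lower bound in Theorem 5.1.** The function $\ell_3$ is largest at $q=1$. After subtracting a constant independent of $p$ from $D$, we therefore have
$$\max_jf_{\lambda^{(j)}}(1)-K\log8\ \le\ D\ \le\ \log\Big(2^{-K}\sum_j\prod_i\big(1+\beta\sqrt{\lambda_i^{(j)}}\big)\Big). \tag{7}$$
It suffices to apply Lemma B.2 to $D$ with $\Gamma\gtrsim d\psi(s)$. Let $s_0$ be a small absolute constant and $s_1$ a large one.

*Case $d^{-2}\le s<d^{-1/2}$.* Take $K=0$ and the measures of Lemma B.1 with $k=\lceil2\log d\rceil$. The divergence condition holds because $(1+d^{-2})^m\to1$. Here $D=f_\lambda(1)$, so (5) and (6) give $D=h_i+O(\sqrt m\,\eta+m\eta^2)$ with probability at least $0.9$. Hence $\Gamma\gtrsim m\eta\asymp d\psi(s)$.

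*Case $d^{-1/2}\le s\le s_0$.* Take $k=\lceil2\log(1/s)\rceil$ and $K=\lceil2ms^2\rceil+7\le m$. Then $(1+e^{-k})^m\le e^{ms^2}\le2^K/100$, and $\eta\asymp\psi(s)$.

Under the null, the expression inside the last logarithm in (7) has mean $(1+h_0/m)^m\le e^{h_0}$. So $D\le h_0+\log10$ with probability at least $0.9$. Under the alternative, apply (5) and (6) to the distinguished index. With probability at least $0.9$,
$$D\ge h_1-O(\sqrt m\,\eta+ms^2+1).$$
Since $s^2/\psi(s)\to0$ as $s\to0$, and $m\eta\gtrsim\sqrt{d/\log d}$, we get $\Gamma\ge c_1m\eta/2$ for small $s_0$ and large $d$.

*Case $s\ge s_1$.* Take $K=m$ and point masses $\pi_0,\pi_1$ at $a_0=\beta^{-2}$ and $a_1=1/(2\beta)$. Then $1+\chi^2=\exp((a_1-a_0)^2/a_0)\le e^{1/4}$, so the divergence condition holds. By (7), the null gives $D\le m\log2$. Under the alternative $\gamma\ge1/2$, and
$$D\ge m\log(1+\sqrt\beta/2)-1-m\log8.$$
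Thus $\Gamma\gtrsim d\log s$ when $s_1$ is large.

*Case $s_0<s<s_1$.* Increase $N$ until $s\in[s_0/2,s_0]$ and use monotonicity. ∎

**Proof of the lower bound in Theorem 6.1.** Take $k=\lceil2\log d\rceil$, so that $m\eta\asymp ds/\sqrt{\log d}$. It suffices to treat $m\eta\le1/5$; otherwise increase $N$ until $m\eta\in[1/10,1/5]$ and use monotonicity. Then $H\le1$ on the event (5).

Use the model $\mathcal M_1$, with both input symbols equal to a single draw from $p_\lambda$. The data are then a sample from $p_\lambda$, so Lemma B.2 applies with its parameter $K$ equal to $0$.

Since $\ell_1$ is constant, $\Phi_2$ is uniform and $\Phi_3$ has density proportional to $e^{f_\lambda(q)}$. Apply Lemma B.3 with $\nu_0$ uniform, $r=\sqrt q$ and $\ell=\ell_3$. Write $b=\max\ell_3\ge m|\log\varepsilon|$. The sets $\{q=0\}$ and $\{q=1\}$ each have volume at least $1/4$, so $\operatorname{Cov}_{\nu_0}(\ell,r)\ge b/16$.

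On the event (5), formula (6) and Lemma B.3(b) give
$$\underline D=\text{const}+\mathbb E_uf_\lambda(q)+\int\ell_3\,d\Phi_3=\text{const}+\Psi(H)+O(m\eta+bm\eta^2).$$
By (5), the values of $H$ under the two priors are separated by at least $c_1m\eta/2$ for large $d$. Lemma B.3(a) then gives $\Gamma\gtrsim bm\eta$. By Lemma B.2,
$$\underline{\mathcal R}\gtrsim\frac{bm\eta}{|\log\varepsilon|}\gtrsim\frac{d^2s}{\sqrt{\log d}}.\qquad∎$$

**Remark B.4.** In $\mathcal M_0$, take $p(i)=1/(4N)$ for $i\ge1$ and let $s$ be small. With the additive constant removed as in (7), $D=m\beta/\sqrt2+O(m\beta^2)$. If $N_i$ are the observed counts, the plug-in value is at most $\sqrt2\beta\sum_{i\ge1}\sqrt{N_i}\le\sqrt2\beta\sum_{i\ge1}N_i$. This has mean $m\beta/(2\sqrt2)$, so the plug-in estimate of $D$ has bias of order at least $ds$.

## Appendix C. Proof of Theorem 7.1

Write $w=u/\sqrt{d_1}$, with $u=(u_0,\dots,u_m)$ uniform on $[-1,1]^{d_1}$. After dropping the common factor $\sigma^{-2}$,
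$$G_1=\mathbf 1_{\{\langle w,x\rangle>0\}}\,x\otimes x,\qquad G_2=\big(\langle w,x\rangle_+^2+\sigma^2\big)I.$$
For $x\in\mathcal X$ we have $\operatorname{Tr}G_j\le10d_j$ and $\mathbb E_\vartheta\operatorname{Tr}G_j\ge d_j/6$. This proves (i) with $T=60$.

Identify the points of $\mathcal X$ with $0,\dots,m$, in the order listed. Use the priors of Lemmas B.1 and B.2 with $K=0$ and $k=\lceil2\log d\rceil$. Let $z_0\in[1/6,7/6]$ be the normalizer for the point mass at the symbol $0$, and put
$$\varepsilon'=\varepsilon\sqrt{z_0}<1,\qquad\beta=\sqrt{d_1/(2N)}/\varepsilon'\asymp s.$$
As before, we may assume $m\eta\le1/5$. We work on the event (5), where
$$H\le1,\qquad1-\gamma\le\Sigma/(2N)\le20\varepsilon'^2\eta^2,\qquad z(p_\lambda)=z_0(1+O(\eta^2)).$$

*The first layer.* Let $a_i=\mathbf 1_{\{2u_0+u_i>0\}}$. Then $\varepsilon^{-2}\hat F_1=M^TM$, where $M$ is $\sqrt{\gamma z_0/z}=1+O(\eta^2)$ times the matrix with rows
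$$\mathbf 1_{\{u_0>0\}}\frac{\sqrt{d_1}}{\varepsilon'}\,e_0,\qquad a_i\beta\sqrt{\lambda_i}\,(2e_0+e_i)\quad(1\le i\le m).$$
Deleting the terms $2e_0$ makes $M$ diagonal. This is a rank-one perturbation of nuclear norm $O(\beta\sqrt\Sigma)=O(\sqrt m\,\eta)$. By Mirsky's inequality [16], the nuclear norm of a perturbation bounds the total change in the ordered singular values. Since $y\mapsto\log(1+y)$ is $1$-Lipschitz on $[0,\infty)$, and $\beta^2\Sigma\le20m\eta^2\le4\eta$, we get
$$\ell_1=\mathbf 1_{\{u_0>0\}}\log\big(1+\sqrt{d_1}/\varepsilon'\big)+\beta\sum_ia_i\sqrt{\lambda_i}+O(\sqrt m\,\eta).$$

Given $u_0$, the $a_i$ are independent Bernoulli variables with mean $r(u_0)=\min\{1,(u_0+\frac12)_+\}$. Hence
$$\log\mathbb E\Big[e^{\beta\sum_ia_i\sqrt{\lambda_i}}\,\Big|\,u_0\Big]=r(u_0)H+O(\beta^2\Sigma).$$
Let $\nu_0$ be the probability measure on $[-1,1]$ with density proportional to $1+(\sqrt{d_1}/\varepsilon')\mathbf 1_{\{u_0>0\}}$. The last two displays show that the $u_0$-marginal of $\Phi_2$ is proportional to $e^{Hr+O(\sqrt m\,\eta)}\nu_0$. They also show that $\log\mathbb E_\vartheta e^{\ell_1}$ is a constant plus $O(m\eta)$.

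*The second layer.* We have $\int\langle w,x\rangle_+^2\,dp_\lambda=(u_0)_+^2+O(\varepsilon'^2\eta^2)$. Therefore
$$\ell_2=\ell(u_0)+O(d\eta),\qquad\ell(u_0)=d_2\log\Big(1+\frac{\sqrt{(u_0)_+^2+\sigma^2}}{\varepsilon'}\Big).$$
Both $\ell$ and $r$ are nondecreasing. The intervals $[0,\frac14]$ and $[\frac12,1]$ each have $\nu_0$-measure at least $1/8$. Between them, $r$ increases by at least $1/4$, and $\ell$ increases by at least a constant times $d$, because $\sigma,\varepsilon'\le1$. Thus
$$\operatorname{Cov}_{\nu_0}(\ell,r)\gtrsim d.$$

For $u_0>0$ we have $0\le\ell(1)-\ell(u_0)\le d\log(1/u_0)$. The set $\{u_0\le0\}$ has $\nu_0$-measure at most $\varepsilon'$, and on it the difference is at most $d\log(1+2/\varepsilon')$. So $\int|\ell-\ell(1)|\,d\nu_0\lesssim d$.

*Conclusion.* Lemma B.3 now gives
$$\underline D=\text{const}+\Psi(H)+O(d\sqrt m\,\eta),\qquad\Psi'\gtrsim d\ \text{ on }[0,1].$$
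By (5), the two priors separate $H$ by at least $c_1m\eta/2$. Lemma B.2 therefore applies to $\underline D$ with $\Gamma\gtrsim dm\eta\asymp d^2s/\sqrt{\log d}$. Dividing by $|\log\varepsilon|$ proves the theorem. ∎
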